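\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\zo}{\{0,1\}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\title{Learning bounded-width read-once permutation programs\\
from $\widetilde O(\log n)$ uniform quantum examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parities and Fourier-sparse functions on $n$ bits can be learned from a number of uniform quantum examples that does not grow with $n$, whereas classical learners need $\Omega(n)$. We show that an exponential advantage survives for a non-commutative class that is far from Fourier-sparse: read-once permutation branching programs of bounded width~$k$.

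First, such a program can be learned exactly from $O(k16^k\log n)$ uniform quantum examples in time $n^{O(k)}$, even if its variable order is unknown. For $3\le k\le n/2$, $\Omega(2^k\log n)$ examples are necessary. Second, for a known variable order and an \emph{arbitrary} target function, $\poly(k/\eps)\log n\,(\log\log n)^2$ uniform quantum examples suffice to find a width-$k$ program whose error is within $\eps$ of the best. The second result bounds only the sample complexity, and its polynomial has large degree. Reversibility cannot be dropped: learning general read-once programs of width~3 to a small constant error takes $\Omega(n/\log n)$ quantum membership queries.
\end{abstract}

\section{Introduction}

\subsection{Quantum examples beyond Fourier sampling}

A \emph{uniform quantum example}~\cite{BJ} for a function $c:\zo^n\to\pmo$ is the state
\[
\ket{\psi_c}=2^{-n/2}\sum_{x\in\zo^n}\ket{x,c(x)}.
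\]
The label of a classical example carries one bit of information about $c$, while $\ket{\psi_c}$ can carry about $n$ bits. For distribution-free learning this makes no asymptotic difference~\cite{AdW}. Under the uniform distribution it can matter a great deal. A parity is identified by $O(1)$ quantum examples~\cite{BV}, but needs $\Omega(n)$ classical examples or membership queries. Quantum examples also remove the dependence on $n$ for juntas~\cite{AS}.

Arunachalam, Chakraborty, Lee, Paraashar and de Wolf~\cite{ACLPW} extended this to all Boolean functions with $s$ nonzero Fourier coefficients. They learn these exactly from $O(s^{1.5}\log^2 s)$ quantum examples, against a classical lower bound of $\Omega(s(n-\log s))$~\cite{HR}. Ye~\cite{Ye} recently proved their conjecture that $\widetilde O(s)$ examples suffice.

All these learners use Fourier sampling, and their targets are built from few parities. Which property of parities is responsible for the saving? A parity is computed by a small machine that reads its input once, and the steps of this machine are both commuting and reversible. We show that commutativity can be given up at the cost of a factor of about $\log n$, and that reversibility cannot be given up.

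A \emph{read-once permutation branching program} of width $k$, or \emph{permutation program} for short, consists of permutations $\pi_1,\dots,\pi_n$ of $[k]$ and a labeling $b:[k]\to\pmo$. It computes
\begin{equation}\label{eq:program}
f(x)=b\bigl(\pi_n^{x_n}\cdots\pi_1^{x_1}(1)\bigr).
\end{equation}
This is the read-once case of Barrington's model~\cite{Bar}. Let $\Pk_k$ be the class of these functions, and let $\Pk_k^*$ be its closure under reordering the variables. The class $\Pk_2$ consists of the parities and their negations. Larger constant widths give linear forms modulo $m$, and functions of a product $g_1^{x_1}\cdots g_n^{x_n}$ in any fixed finite group. These functions need not be close to Fourier-sparse. For instance, the width-3 function that tests whether $3$ divides $\sum_i x_i$ has all its non-constant Fourier coefficients exponentially small.

\subsection{Exact learning of permutation programs}

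Our first result is that, for $3\le k\le n/2$, the number of uniform quantum examples needed to learn $\Pk_k$ or $\Pk_k^*$ exactly is
\[
2^{\Theta(k)}\log n .
\]
The learner runs in time $n^{O(k)}$. For constant width it is therefore efficient and uses exponentially fewer examples than any classical learner. To our knowledge, no bound sublinear in $n$ was known for any $k\ge3$.

The learner builds the minimal branching program one layer at a time, by sorting partial assignments according to their subfunctions, as in automata learning~\cite{Ang}. This takes polynomially many equality tests. Reversibility gives each test a gap independent of $n$, so all tests can be run on the \emph{same} $O(\log n)$ examples. Reusing copies for a sequence of one-sided tests is an idea of Ettinger, H{\o}yer and Knill~\cite{EHK}.

For programs whose transitions need not be permutations, the saving essentially disappears. Already at width~3, with known order and a small constant error, $\Omega(n/\log n)$ quantum membership queries are necessary.

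\subsection{Agnostic learning of permutation programs}

Our second and main result drops the promise on the target. It also makes the dependence on $k$ polynomial, in exchange for an additive error. Let $c$ be any Boolean function. From
\[
\poly(k/\eps)\cdot\log n\,(\log\log n)^2
\]
uniform quantum examples, one can find $h\in\Pk_k$ with
\[
\Pr_x[h(x)\ne c(x)]\le\min_{f\in\Pk_k}\Pr_x[f(x)\ne c(x)]+\eps .
\]
For $k=2$ this is the task of finding a nearly largest Fourier coefficient, which Fourier sampling solves. For constant $k\ge3$ and constant $\eps<1/64$, our bound is optimal up to the factor $(\log\log n)^2$. By boosting, a bound of the same form holds for learning low-weight threshold functions of programs in $\Pk_k$, such as majorities of $\mathrm{MOD}_m$ gates of unbounded fan-in.

This result has three limitations. The variable order must be known. We do not bound the running time. The polynomial has very large degree, which we have not tried to reduce. Also, both of our learners measure many examples jointly.

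We prove the result for an arbitrary $n$-qubit mixed state in place of $c$, so it is an agnostic tomography theorem for a class of matrix product states. The learners for general matrix product states~\cite{Cra,Bak,CC} use a number of copies polynomial in $n$. We borrow from~\cite{Cra} the idea of undoing the state one site at a time. Dimension-free shadow tomography~\cite{JHL,GPSTW}, applied to the whole class, pays for $\log|\Pk_k|\ge n$. The closest earlier agnostic result with logarithmic dependence on $n$ that we know is for stabilizer \emph{product} states. There the factor multiplying $\log n$ is quasi-polynomial in the inverse fidelity~\cite{CGYZ}.

The difficulty is that the tests no longer have a gap. Two states of the best program may have almost the same future. Confusing them is then undetectable in a single layer, but may be harmful when repeated in $n$ layers. We therefore merge states whose futures are within roughly $\theta$ of each other, using a partition that changes along the program. Each change adds $\poly(k)\theta^2$ to the squared error. The squared norm, used as a potential, would allow $1/\theta^2$ changes, which is just too many. Our main structural lemma uses a truncated potential to show that $\poly(k)/\theta$ changes suffice. Between changes, the moves of the merged program can be learned exactly, given a short hint. Finally we search over the hints.

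\section{Preliminaries}

\paragraph{Notation.} Throughout, $n\ge4$, $k\ge2$ and $\eps\in(0,1)$. Logarithms are in base~2, and $\Lambda=\log n\,(\log\log n)^2$. Inputs $x$ are uniform, and $\langle f,g\rangle=\Exp_x[f(x)g(x)]$. Learners must succeed with probability at least $2/3$. The \emph{phase state} of $f$ is $\ket{\phi_f}=2^{-n/2}\sum_x f(x)\ket x$. We identify a permutation $\sigma$ with the unitary $\ket u\mapsto\ket{\sigma(u)}$. A quantum membership query is the map $\ket{x,y}\mapsto\ket{x,y\cdot c(x)}$. One such query prepares a uniform quantum example.

\paragraph{Permutation programs.} Allowing another start state, or inserting fixed permutations between the layers of~\eqref{eq:program}, does not enlarge $\Pk_k$, because we can rename the states layer by layer. Hence~\eqref{eq:program} covers the usual definition, which has two permutations per layer. It also follows that fixing some variables leaves a width-$k$ permutation program on the others, in the induced order.

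\begin{lemma}\label{lem:dist}
Distinct functions $f,f'\in\Pk_k$ differ on at least a $2^{1-2k}$ fraction of the inputs.
\end{lemma}

\begin{proof}
Taking a direct sum of the two programs, write $f(x)-f'(x)=a^{\mathsf T}M_n^{x_n}\cdots M_1^{x_1}e$ with $2k\times2k$ permutation matrices $M_j$. Let $Z_n=a^\perp$ and $Z_{j-1}=Z_j\cap M_j^{-1}Z_j$. Thus $Z_j$ consists of the vectors that give output $0$ for all $x_{j+1},\dots,x_n$, and $e\notin Z_0$. A vector outside $Z_{j-1}$ is mapped outside $Z_j$ for at least one value of $x_j$. If $\dim Z_{j-1}=\dim Z_j$, then $Z_{j-1}=Z_j=M_j^{-1}Z_j$, and this holds for both values. The dimension changes at most $2k-1$ times.
\end{proof}

\paragraph{Many measurements on few copies.} We use three known results about an unknown state~$\rho$.

\begin{fact}[Quantum union bound~\cite{Gao}]\label{fact:union}
If the projective measurements $\{P_i,I-P_i\}$ are applied to $\rho$ one after another, then all of them give the outcome $P_i$ with probability at least $1-4\sum_i\tr((I-P_i)\rho)$.
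\end{fact}

For an adaptive procedure, we apply this to the measurements of its error-free run.

\begin{fact}[Classical shadows~\cite{HKP}]\label{fact:shadow}
Given pure $n$-qubit states $\phi_1,\dots,\phi_M$, one can estimate all $\bra{\phi_i}\rho\ket{\phi_i}$ within $\eps$, with probability at least $0.99$, from $O(\log(2M)/\eps^2)$ copies of $\rho$.
\end{fact}

\begin{fact}[Threshold search~{\cite[Theorem~1.1]{BO}}]\label{fact:search}
Let $0\preceq E_1,\dots,E_M\preceq I$ be given, and let $0<\delta<1/2$. There is a procedure that uses $O((\log^2M+\log\frac1\delta)\log\frac1\delta)$ copies of $\rho$ and, with probability at least $1-\delta$, either outputs an $i$ with $\tr(E_i\rho)>1/2$ or correctly reports that $\tr(E_i\rho)\le3/4$ for all~$i$.
\end{fact}

\section{Exact learning of permutation programs}\label{sec:exact}

This section proves one upper bound and two lower bounds.

\begin{theorem}\label{thm:exact}
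The class $\Pk_k^*$ can be learned exactly from $O(k16^k\log n)$ uniform quantum examples, in time $n^{O(k)}$. The output is a read-once branching program of width at most $k$, whose transitions need not be permutations.
\end{theorem}

\begin{theorem}\label{thm:lower}
For $3\le k\le n/2$, exactly learning $\Pk_k$ requires $\Omega(2^k\log n)$ uniform quantum examples. Learning $\Pk_3$ with error below $1/64$ requires $\Omega(\log n)$ such examples.
\end{theorem}

\begin{theorem}\label{thm:irrev}
Learning general width-$3$ read-once branching programs, in a known order and with error $1/640$ under the uniform distribution, requires $\Omega(n/\log n)$ quantum membership queries.
\end{theorem}

\subsection{Upper bound on exact learning}

Fix the target $c\in\Pk_k^*$. For $S\subseteq[n]$, call two assignments to $S$ equivalent if they leave the same subfunction of $c$. Let $N(S)$ be the number of equivalence classes. For $j\notin S$, each value of $x_j$ maps the classes of $S$ to classes of $S\cup\{j\}$. We call $j$ \emph{free at $S$} if both maps are bijections.

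An ordering of $S$ is \emph{cheap} if each of its prefixes has at most $k$ classes, and at most $2k$ of its steps append a variable that is not free. A free step does not decrease the smallest density of a class, and any other step at most halves it. So if $S$ has a cheap ordering, all its classes have density at least $4^{-k}$.

The next lemma shows that taking a free variable is always safe, even when it is not the next variable of the target program.

\begin{lemma}\label{lem:cheap}
Starting from $S=\emptyset$, repeatedly append the smallest free variable if there is one, and otherwise the first unused variable in the order of the target program. The resulting ordering of $[n]$ is cheap.
\end{lemma}

\begin{proof}
Delete the layers of the variables in $S$ from the target program, and let $g_u$ be the function that the remaining program computes from start state $u$. We claim that every subfunction left by an assignment to $S$ is among $g_1,\dots,g_k$. This holds for $S=\emptyset$. Use primes for the objects after $j$ is appended, and note that $g_u|_{x_j=0}=g'_u$. If $j$ is free, then every new subfunction arises from an old one by setting $x_j=0$. Otherwise $j$ is the first remaining layer, and $g_u|_{x_j=1}=g'_{\pi(u)}$ for the permutation $\pi$ of that layer. In both cases the claim persists.

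Let $d$ be the number of distinct functions $g_u$, so that $N(S)\le d\le k$. A free step keeps $N$ fixed and does not increase $d$. In any other step, each of the two restrictions of $x_j$ maps $\{g_u\}$ \emph{onto} $\{g'_u\}$ and maps subfunctions to subfunctions. Hence $d'\le d$ and $d'-N'\le d-N$. If both were equalities, then both restrictions would be injective and $N'=N$, so $j$ would be free. Thus $2d-N$ never increases and drops at every non-free step. It lies between $1$ and $2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose we know a cheap ordering of $S$ and a branching program that computes the class of an assignment to $S$. Let $j\notin S$. The sets $C\times\{0\}$ and $C\times\{1\}$, for classes $C$ of $S$, partition the assignments to $S\cup\{j\}$. To add the layer of $x_j$, we must decide for any two of these sets $A,A'$ whether their subfunctions $g,g'$ are equal.

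Let $\alpha,\alpha'\ge4^{-k}/2$ be the densities of $A,A'$, and let $\ket A,\ket{A'}$ be the uniform superpositions over them. The part of $\ket{\psi_c}$ supported on $A\cup A'$ is $\sqrt\alpha\ket A\ket{\psi_g}+\sqrt{\alpha'}\ket{A'}\ket{\psi_{g'}}$. Project the qubits in $S\cup\{j\}$ onto the unit vector proportional to $\sqrt{\alpha'}\ket A-\sqrt\alpha\ket{A'}$. This succeeds with probability
\[
\frac{\alpha\alpha'}{\alpha+\alpha'}\,\|\psi_g-\psi_{g'}\|^2=\frac{2\alpha\alpha'}{\alpha+\alpha'}\,\Pr[g\ne g'].
\]
The probability is $0$ if $g=g'$, and at least $16^{-k}$ otherwise, by Lemma~\ref{lem:dist}. On $T$ examples, make the two-outcome projective measurement that asks whether the projection fails on all of them. It decides whether $g=g'$, with error at most $(1-16^{-k})^T$.

The learner performs a depth-first search over cheap orderings. At each node it computes the classes of $S\cup\{j\}$ for every $j\notin S$. If some $j$ is free, it continues with the smallest one. Otherwise it branches over all $j$ that keep the ordering cheap. A path branches at most $2k$ times, so the search makes $n^{O(k)}$ tests. By Lemma~\ref{lem:cheap} it reaches $S=[n]$. There are then at most two classes, and one classical example determines their labels.

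We run all tests on the same $T=O(k16^k\log n)$ examples. By Fact~\ref{fact:union}, all answers are correct with probability at least $0.9$. The test vectors can be prepared qubit by qubit to sufficient precision, since their conditional probabilities are obtained by counting paths in the known branching program. The total time is therefore $n^{O(k)}$.
\end{proof}

\subsection{Lower bound for permutation programs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=k-3$ and $N=n-r\ge n/2$. We may assume that $n$ is large. For $a\in\Z_3^N$, $z\in\zo^r$ and $x\in\zo^N$, put
\[
f_a(z,x)=-1\iff z=1^r\text{ and }a\cdot x\equiv0\pmod 3 .
\]
This function is in $\Pk_k$. The program counts the ones of $z$ on a cycle of states $0,\dots,r$. Then $x_i$ applies the $a_i$-th power of a 3-cycle through state $r$ and two extra states. Strings $x$ of weight one and two show that $f_a$ determines $a$ up to sign. So a learner using $T$ examples lets us guess a uniformly random $a$ with probability at least $1/3$.

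Put $\mu=2^{-r}$ and $w=100\mu T$, and suppose for contradiction that $2^w\le N^{0.1}$. An example equals $\sqrt{1-\mu}\ket{\zeta}+\sqrt\mu\ket{1^r}\ket{\xi_a}$, where $\ket\zeta$ is supported on $z\neq1^r$ and does not depend on $a$. With $\omega=e^{2\pi i/3}$, Fourier expansion of the label over $\Z_3$ gives
\[
\ket{\xi_a}=2^{-N/2}\sum_{j\in\Z_3}\sum_x\omega^{j\,a\cdot x}\ket x\ket{\beta_j}
\]
for fixed vectors $\ket{\beta_j}$ of norm at most $1$. Expand the $T$ examples into orthogonal terms, according to which copies have $z=1^r$. By Markov's inequality, the terms with more than $w$ such copies have total norm at most $0.1$. Discard them.

For $s\le w$, the vector $\ket{\xi_a}^{\otimes s}$ is a sum over $j\in\Z_3^s$ and $x^1,\dots,x^s\in\zo^N$. Each summand depends on $a$ only through a factor $\omega^{a\cdot y}$, where $y=\sum_tj_tx^t\in\Z_3^N$. Let
\[
Y=\Bigl\{y\in\Z_3^N:\bigl|\textstyle\sum_i\omega^{y_i}\bigr|\ge N^{0.9}/2\Bigr\}.
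\]
Chebyshev's inequality gives $|Y|\le4N^{-0.8}3^N$. For fixed $j$ and uniform $x^1,\dots,x^s$, the $y_i$ are independent and identically distributed, with $|\Exp\,\omega^{y_i}|\ge2^{-s}\ge N^{-0.1}$. So Chebyshev's inequality also gives $\Pr[y\notin Y]\le4N^{-0.8}$. Discarding the summands with $y\notin Y$ thus changes $\ket{\xi_a}^{\otimes s}$ by at most $3^w\cdot2N^{-0.4}=o(1)$.

What remains has the form $\sum_{y\in Y}\omega^{a\cdot y}\ket{e_y}$, with vectors $\ket{e_y}$ independent of $a$. Hence every $T$-copy state is within $0.1+o(1)$ of one fixed subspace of dimension at most $|Y|$. If $P$ projects onto this subspace and $\{M_a\}$ is any measurement, then $\sum_a\tr(PM_aP)\le|Y|$. By the triangle inequality, the probability of guessing $a$ is at most $\bigl(\sqrt{|Y|/3^N}+0.1+o(1)\bigr)^2<1/3$. This contradiction shows that $T=\Omega(2^k\log n)$.

By Lemma~\ref{lem:dist}, a hypothesis with error below $1/64$ determines a target in $\Pk_3$. This gives the second statement.
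\end{proof}

\subsection{Lower bound for irreversible programs}

\begin{proof}[Proof of Theorem~\ref{thm:irrev}]
We use the adversary method~\cite{Amb}. Let $m$ be the largest power of two with $m\log m\le n$, and assume $m\ge4$. View the first $m\log m$ input bits as blocks $x^1,\dots,x^m\in[m]$. For $a\in[m]^m$, let $f_a(x)=-1$ iff $x^i=a_i$ for some $i$. Three states suffice to compute $f_a$: some block has matched, the current block matches so far, or the current block has failed.

If $a$ and $a'$ differ in $d$ places, then $\Pr[f_a\ne f_{a'}]\ge\frac dm(1-\frac2m)^{m-1}\ge\frac d{16m}$. Rounding a successful hypothesis to the nearest $f_{\hat a}$ therefore gets at most $m/20$ coordinates wrong. For uniform $a$ and $i$, we obtain $\Pr[\hat a_i=a_i]\ge0.63$.

Let $a'$ be $a$ with coordinate $i$ resampled uniformly. When run on $f_{a'}$, the learner outputs $\hat a_i=a_i$ with probability $1/m\le1/4$. Let $\ket{\chi_a}$ be the purified state of the learner on $f_a$. At the end, $\chi_a$ and $\chi_{a'}$ have expected trace distance at least $1/3$. So $\Exp|\langle\chi_a,\chi_{a'}\rangle|$ has dropped from $1$ to at most $1-1/18$.

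For all $a$ and $x$ we have $\Pr[f_{a'}(x)\ne f_a(x)\mid a]\le1/m$. Indeed, if no block of $x$ matches $a$, the new value must equal $x^i$; otherwise $i$ must be the only matching block. Let $P_x$ project onto query $x$. Since $(a,a')$ and $(a',a)$ have the same distribution, one query changes $\Exp|\langle\chi_a,\chi_{a'}\rangle|$ by at most
\[
\Exp\sum_{x:f_a(x)\ne f_{a'}(x)}\bigl(\|P_x\chi_a\|^2+\|P_x\chi_{a'}\|^2\bigr)\le\frac2m .
\]
Hence at least $m/36=\Omega(n/\log n)$ queries are needed.
\end{proof}

\section{Agnostic learning of permutation programs}\label{sec:agnostic}

From now on the variable order is $1,\dots,n$. For an $n$-qubit state $\rho$, write $F(f)=\bra{\phi_f}\rho\ket{\phi_f}$ and $\OPT=\max_{f\in\Pk_k}F(f)$.

\begin{theorem}\label{thm:main}
There is a procedure that takes $\poly(k/\eps)\cdot\Lambda$ copies of an arbitrary $n$-qubit state $\rho$ and, with probability at least $2/3$, outputs $h\in\Pk_k$ with $F(h)\ge\OPT-\eps$.
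\end{theorem}

\begin{corollary}\label{cor:learn}
Suppose a learner receives uniform quantum examples for $c:\zo^n\to\pmo$.
\begin{enumerate}
\item From $\poly(k/\eps)\cdot\Lambda$ examples it can find $h\in\Pk_k$ with $\Pr[h\ne c]\le\min_{f\in\Pk_k}\Pr[f\ne c]+\eps$.
\item Suppose $c=\sign(P)$, where $P=\sum_iw_if_i$ with $f_i\in\Pk_k$ and $\sum_i|w_i|\le W$, and $|P(x)|\ge1$ for all $x$. Given $W$, it can find a hypothesis with error at most $\eps$ from $\poly(kW/\eps)\cdot\Lambda$ examples.
\end{enumerate}
\end{corollary}

Section~\ref{sec:structure} cuts the optimal program into few pieces, on each of which every wrong move of a coarsened program is detectable. Section~\ref{sec:phase1} learns one piece from a short hint. Section~\ref{sec:phase2} assembles the pieces and removes the hints. Section~\ref{sec:cor} proves the corollary.

\subsection{The structure of a program relative to a state}\label{sec:structure}

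Let $\ket\psi$ be a purification of $\rho$. Consider a register indexed by a finite set, and a permutation $\sigma$ of that set. Apply $\sigma$ controlled on qubit $j$, apply a Hadamard gate to that qubit, and measure it. The outcomes $0$ and $1$ correspond to the operators
\[
K_j(\sigma)=\frac{I\otimes\bra0_j+\sigma\otimes\bra1_j}{\sqrt2},\qquad
K_j^-(\sigma)=\frac{I\otimes\bra0_j-\sigma\otimes\bra1_j}{\sqrt2}.
\]
They satisfy $\|K_jv\|^2+\|K_j^-v\|^2=\|v\|^2$, and the adjoint $K_j^*$ is an isometry.

Fix a program $(\pi,b)$ whose function $f$ attains $\OPT$. Define
\[
v_0=\ket1\ket\psi,\qquad v_j=K_j(\pi_j)v_{j-1},
\]
and write $v_j=\sum_{u\in[k]}\ket u\otimes v_j(u)$. Thus $v_j(u)=2^{-j/2}\sum_x\langle x\ket\psi$, where the sum is over the prefixes $x\in\zo^j$ that lead to state $u$. This vector lives on the unread qubits and the purifying system; it is the ``future'' of $u$. We have
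\begin{equation}\label{eq:fid}
\sqrt{F(f)}=\Bigl\|\sum_ub(u)v_n(u)\Bigr\|.
\end{equation}

\emph{Layer} $j$ leads from \emph{time} $j-1$ to time $j$. Declaring some layers to be \emph{breaks} splits the times $0,\dots,n$ into intervals. The layers of such an interval $[s,t]$ are $s+1,\dots,t$. Let $\theta\in(0,1)$ be a parameter, fixed below, and set
\[
\tau=12k^2\theta,\qquad \xi=\frac{\theta^2}{4\tau}=\frac{\theta}{48k^2},\qquad
D_j(u,w)=\min\{\tau,\ \|v_j(u)-v_j(w)\|\}.
\]

\begin{lemma}\label{lem:segments}
There is a set of breaks that leaves $O(k^{29}/\theta)$ intervals, called \emph{segments}, with the following property. If $[s,t]$ is a segment and $G$ is the group generated by $\pi_{s+1},\dots,\pi_t$, then
\[
|D_j(gu,gw)-D_{j'}(u,w)|\le\xi\qquad\text{for all }j,j'\in[s,t],\ g\in G,\ u,w\in[k].
\]
\end{lemma}

\begin{proof}
For a pair $e=(u,w)\in[k]^2$, put $V_j(e)=v_j(u)-v_j(w)$. Letting $\pi_j$ act on pairs, we have $V_j=K_jV_{j-1}$, where $K_j=K_j(\pi_j)$.

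\emph{Step 1: comparing with an exact averaging process.}
Call a vector $Z$ \emph{short} if $\|Z(e)\|\le\tau$ for every $e$, and define the potential
\[
\Phi(V)=\max_{Z\text{ short}}\bigl(2\re\langle Z,V\rangle-\|Z\|^2\bigr).
\]
The objective equals $\|V\|^2-\|V-Z\|^2$. So the maximizer $\overline V$ is the nearest short vector, obtained by shrinking each $V(e)$ to length at most $\tau$. In particular, $\|\overline V_j(e)\|=D_j(e)$. The short vectors form a convex set, so every short $Z$ satisfies $\|V-Z\|^2\ge\|V-\overline V\|^2+\|\overline V-Z\|^2$. Equivalently,
\begin{equation}\label{eq:concave}
2\re\langle Z,V\rangle-\|Z\|^2\le\Phi(V)-\|Z-\overline V\|^2 .
\end{equation}
The isometry $K_j^*$ preserves shortness, because
\begin{equation}\label{eq:avg}
\|(K_j^*Z)(e)\|^2=\tfrac12\|Z(e)\|^2+\tfrac12\|Z(\pi_je)\|^2 .
\end{equation}
For $j\le t$, the vector $Z_j=K_{j+1}^*\cdots K_t^*\overline V_t$ is therefore short, and its objective value against $V_j$ is exactly $\Phi(V_t)$. By~\eqref{eq:concave},
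\[
\|Z_j-\overline V_j\|^2\le\Phi(V_j)-\Phi(V_t).
\]
Thus $\Phi(V_j)$ is non-increasing in $j$. It is nonnegative, and $\Phi(V_0)\le2\tau\sum_e\|V_0(e)\|\le4k\tau$.

Put a break at every layer where $\lfloor16\Phi(V_j)/\xi^2\rfloor$ changes. This makes at most $64k\tau/\xi^2=O(k^7/\theta)$ breaks. On each resulting interval $[s,t]$, with $Z_j$ defined from its right end, the numbers $z_j(e)=\|Z_j(e)\|^2\in[0,\tau^2]$ satisfy
\begin{equation}\label{eq:close}
\bigl|D_j(e)-\sqrt{z_j(e)}\bigr|\le\xi/4 .
\end{equation}

\emph{Step 2: the averaging process rarely mixes different values.}
This step is in the spirit of the weight lemma of Braverman, Rao, Raz and Yehudayoff~\cite{BRRY}. By~\eqref{eq:avg}, $z_{j-1}(e)$ is the average of $z_j(e)$ and $z_j(\pi_je)$. Hence
\[
\sum_ez_j(e)^2-\sum_ez_{j-1}(e)^2=\frac14\sum_e\bigl(z_j(e)-z_j(\pi_je)\bigr)^2 .
\]
Let $\eta=\xi^2/(4k^2)$. Sort the pairs by $z_t(e)$, and split them into bands at the gaps larger than $\eta$. The values in one band span a range of length at most $k^2\eta=\xi^2/4$.

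Now move backwards in time. As long as $\pi_j$ maps each band to itself, all values stay in the ranges of their bands. At the first layer $j$ where this fails, $\sum_ez(e)^2$ drops by at least $\eta^2/4$. Make that layer a break, form new bands at time $j-1$, and continue. Since $\sum_ez(e)^2\le k^2\tau^4$, each interval from Step~1 receives at most $4k^2\tau^4/\eta^2=O(k^{22})$ new breaks.

In a final segment, $e$ and $ge$ lie in the same band for all $g\in G$. So $|z_j(ge)-z_{j'}(e)|\le\xi^2/4$, and the square roots differ by at most $\xi/2$. Together with~\eqref{eq:close}, this proves the lemma.
\end{proof}

For $B\subseteq[k]$, let $m_j(B)$ be the mean of $v_j(u)$ over $u\in B$. The \emph{diameter of $B$ at time $j$} is the diameter of the set $\{v_j(u):u\in B\}$.

\begin{lemma}\label{lem:partition}
Every segment $[s,t]$ has a partition of $[k]$ whose blocks are permuted by $G$, such that at all times $j\in[s,t]$:
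\begin{enumerate}
\item every block has diameter at most $\tau$;
\item distinct blocks $B,B'$ satisfy $\|m_j(B)-m_j(B')\|\ge\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with singletons and merge blocks in rounds. After $r<k$ rounds, we maintain that $G$ permutes the blocks, and that $\|v_t(u)-m_t(B)\|\le2rk\theta$ whenever $u\in B$. Every block then has diameter at most $4k^2\theta$ at time $t$. By Lemma~\ref{lem:segments}, it has diameter at most $5k^2\theta<\tau$ at all times. So the first property always holds.

Suppose the second fails for $B,B'$ at time $j$. Then $B\cup B'$ has diameter at most $11k^2\theta$ at time $j$. For each $g\in G$, the set $gB\cup gB'$ therefore has diameter at most $11k^2\theta+\xi<\tau$ at time $t$. None of the distances within these sets is truncated. For independent uniform $u,w\in B$ and $u',w'\in B'$ we thus have
\[
\|m_j(B)-m_j(B')\|^2=\Exp\,D_j(u,u')^2-\tfrac12\Exp\,D_j(u,w)^2-\tfrac12\Exp\,D_j(u',w')^2,
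\]
and likewise for $gB,gB'$ at time $t$. Corresponding squared distances differ by at most $2\tau\xi$. Hence
\[
\|m_t(gB)-m_t(gB')\|^2\le\theta^2+4\tau\xi=2\theta^2 .
\]
Join $gB$ to $gB'$ for every $g\in G$, and merge the connected components. The new partition has fewer blocks, and $G$ permutes them. At time $t$, the old means within a component are at most $2k\theta$ apart, and the new mean is a convex combination of them. So the invariant is maintained.
\end{proof}

Fix these partitions. We next show that only the action on blocks matters. As in the standard analysis of truncating a matrix product state~\cite{VC}, the errors add in squares.

\begin{lemma}\label{lem:glue}
Let $\sigma_1,\dots,\sigma_n\in S_k$. Suppose that $\sigma_j=\pi_j$ at the breaks, and that at every other layer $\sigma_j(B)=\pi_j(B)$ for all blocks $B$ of its segment. Then one can insert a fixed permutation at the start of each segment of the program $(\sigma,b)$, so that the resulting function $h$ satisfies
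\[
\sqrt{F(h)}\ge\sqrt{\OPT}-O\bigl(\sqrt{k^{35}\theta}\bigr).
\]
\end{lemma}

\begin{proof}
At the start of each segment, independently insert a uniformly random permutation that maps every block to itself. Its expectation is the orthogonal projector $\Pi$ that averages over each block. Within the segment, $\sigma_j$ and $\pi_j$ preserve the range of $\Pi$ and agree on it. So the expected final vector of the random program is the vector $\widetilde v_n$ obtained by running $\pi$ with the projectors $\Pi$ inserted.

Consider the error $v-\widetilde v$. The operators $K_j$ do not increase its norm. An insertion at time $s$ turns it into
\[
v_s-\Pi\widetilde v=(I-\Pi)v_s+\Pi(v_s-\widetilde v).
\]
The two terms are orthogonal, and $\|(I-\Pi)v_s\|^2\le k\tau^2$ by Lemma~\ref{lem:partition}. Summing over the segments,
\[
\|v_n-\widetilde v_n\|^2\le O(k^{29}/\theta)\cdot k\tau^2=O(k^{34}\theta).
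\]
The vector $b$ has norm $\sqrt k$. By~\eqref{eq:fid} and convexity of the norm, the claimed bound holds for $\Exp\sqrt{F(h)}$, and hence for some choice of the inserted permutations.
\end{proof}

We now fix $\theta$ to be a small enough constant times $\eps^2/k^{35}$, so that Lemma~\ref{lem:glue} gives
\begin{equation}\label{eq:good}
F(h)\ge\OPT-\eps/8 .
\end{equation}
Cut the segments further, at every layer where $\lfloor64\|v_j\|^2/\theta^4\rfloor$ changes. Call the resulting intervals \emph{pieces}. Their number is at most a known bound $R=\poly(k/\eps)$, and every piece $[s,t]$ satisfies
\begin{equation}\label{eq:loss}
\|v_s\|^2-\|v_t\|^2\le\theta^4/64 .
\end{equation}
A piece inherits the partition of its segment. Number its blocks $1,\dots,p$, and let $\bar\pi_j\in S_p$ be the action of $\pi_j$ on them.

\paragraph{The test.} Take an interval of layers $J=\{a+1,\dots,a'\}$, a layer $j\in J$, and permutations $\sigma=(\sigma_i)_{i\in J}$ in $S_p$. Append a maximally mixed $p$-dimensional register to $\rho$. For each $i\in J$ in increasing order, apply $\sigma_i$ controlled on qubit $i$, followed by a Hadamard gate on that qubit. Accept if qubit $j$ is $1$ and the other qubits of $J$ are $0$. The acceptance probability is
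\[
q(J,j,\sigma)=\frac1p\sum_{B\in[p]}\bigl\|L\ket B\ket\psi\bigr\|^2,\qquad
L=K_{a'}(\sigma_{a'})\cdots K_j^-(\sigma_j)\cdots K_{a+1}(\sigma_{a+1}).
\]
The test touches only the register and the qubits in $J$. It needs no knowledge of the rest of the program, so errors made on other pieces cannot affect it.

\begin{lemma}\label{lem:gap}
Let $J$ be an interval of layers of one piece. Suppose that $\sigma_i=\bar\pi_i$ for all $i\in J\setminus\{j\}$, and $\sigma_j\ne\bar\pi_j$. Then $q(J,j,\sigma)\ge\gamma$, where $\gamma=\theta^4/(16k)$.
\end{lemma}

\begin{proof}
Let $m_i=\sum_B\ket B\otimes m_i(B)$. The map that takes block means is a contraction, and it intertwines $\pi_i$ with $\bar\pi_i$. Therefore $\|m_i\|\le1$ and $m_i=K_i(\bar\pi_i)m_{i-1}$.

Put $U=K_{a'}(\bar\pi_{a'})\cdots K_{j+1}(\bar\pi_{j+1})$ and $w=K_j^-(\bar\pi_j)m_{j-1}$. The vectors $m_j-U^*m_{a'}$ and $w$ are the block means of the analogous vectors for $v$. Those have squared norms $\|v_j\|^2-\|v_{a'}\|^2$ and $\|v_{j-1}\|^2-\|v_j\|^2$. By~\eqref{eq:loss},
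\[
\|m_j-U^*m_{a'}\|\le\theta^2/8,\qquad\|w\|\le\theta^2/8 .
\]
Let $g=\sigma_j\bar\pi_j^{-1}$. Expanding the definitions gives
\[
y:=K_j^-(\sigma_j)m_{j-1}=\tfrac12(I-g)m_j+\tfrac12(I+g)w .
\]
The permutation $g$ moves at least two blocks. By Lemma~\ref{lem:partition},
$\re\langle(I-g)m_j,m_j\rangle=\frac12\|(I-g)m_j\|^2\ge\theta^2$. Since $\|y\|\le1$, we obtain
\[
\|Lm_a\|=\|Uy\|\ge\re\langle y,U^*m_{a'}\rangle\ge\re\langle y,m_j\rangle-\frac{\theta^2}8\ge\frac{\theta^2}2-\frac{\theta^2}8-\frac{\theta^2}8=\frac{\theta^2}4 .
\]
Finally, $m_a(B)=\langle\ell_B\ket\psi$, where $\ket{\ell_B}=|B|^{-1}2^{-a/2}\sum_x\ket x$ and the sum is over the prefixes of length $a$ that lead into $B$. These vectors satisfy $\sum_B\|\ell_B\|^2\le1$, and $L$ does not act on the first $a$ qubits. By Cauchy--Schwarz,
\[
\|Lm_a\|\le\sum_B\|\ell_B\|\cdot\bigl\|L\ket B\ket\psi\bigr\|\le\sqrt{p\cdot q(J,j,\sigma)} .
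\]
As $p\le k$, the lemma follows.
\end{proof}

\subsection{Phase 1: Learning one piece from a hint}\label{sec:phase1}

Naming the position of a piece would take $\log n$ bits. The hint below gives only its approximate length and alignment. This will keep the cost of searching for the hint small.

\begin{lemma}\label{lem:piece}
There is a procedure that takes a hint of $\poly(k/\eps)+O(\log\log n)$ bits and $T=\poly(k/\eps)\log n$ copies of $\rho$, and outputs a number $p\le k$ and a sequence in $S_p^n$. For every piece there is a hint for which $p$ is the number of its blocks and, with probability at least $1-1/(100R)$, the sequence agrees with $\bar\pi$ on all layers of the piece.
\end{lemma}

\begin{proof}
Let $[s,t]$ be the piece. We may assume $s<t$. Choose the power of two $\lambda$ with $\lambda\le t-s<2\lambda$, and a multiple $o$ of $\lambda$ in $[s,t]$. Suppose for now that $o$ is known.

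We make two scans. The right scan visits $j=o+1,o+2,\dots$ and uses $J_j=\{o+1,\dots,j\}$. The left scan visits $j=o,o-1,\dots$ and uses $J_j=\{j,\dots,o\}$. For a layer $j$ of the piece, let $q_j=q(J_j,j,\bar\pi)$ be the acceptance probability of the correct move.

We claim that $\sum_jq_j\le2$. Let $\nu(J)$ be the probability that the circuit of the test, run with $\bar\pi$, leaves all qubits of $J$ equal to $0$. In both scans,
\[
q_j=\nu(J_j\setminus\{j\})-\nu(J_j).
\]
For the right scan this is immediate. For the left scan it holds because a controlled permutation leaves $\rho\otimes I/p$ unchanged, so the first step of the circuit does not affect the outcomes on the later qubits. Each scan's sum telescopes to at most $1$, which proves the claim.

Consequently, fewer than $4/\gamma$ of the $q_j$ exceed $\gamma/2$. Divide $(\gamma/2,\gamma)$ into $\lceil4/\gamma\rceil$ equal open intervals, and let $\gamma^*$ be the midpoint of one that contains no $q_j$. Every $q_j$ is at distance at least $\gamma^2/20$ from $\gamma^*$. By Lemma~\ref{lem:gap}, every wrong move at layer $j$ has acceptance probability at least $\gamma^*+\gamma^2/20$. Call $j$ \emph{exceptional} if $q_j>\gamma^*$.

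The hint specifies $p$, $\gamma^*$, $\log\lambda$ and $(o/\lambda)\bmod4$. For each scan it also lists the moves $\bar\pi_j$ at the exceptional layers, in the order of visiting and without their positions. This takes $O(k^2/\gamma+\log\log n)$ bits.

At layer $j$, a scan extends the moves found so far by each candidate in $S_p$, and decides whether the acceptance probability is below $\gamma^*$. If exactly one candidate passes, the scan takes it. Otherwise it takes the next move on its list, or the identity if the list is exhausted. If all decisions are correct, the scan recovers $\bar\pi_j$ for as long as it stays in the piece.

To make the decisions, a scan attaches a register to each of the $T$ copies once. The accepting event of a test, conjugated by its circuit, is a projector on one copy and its register. The scan makes the two-outcome projective measurement that asks whether fewer than $\gamma^*T$ copies accept. By Hoeffding's inequality, on undisturbed copies each decision inside the piece errs with probability at most $e^{-\gamma^4T/200}$. There are at most $n\cdot k!$ such decisions. By Fact~\ref{fact:union}, $T=O(\gamma^{-4}\log(n\,k!\,R))$ gives the required success probability. What a scan does after leaving the piece does not affect its earlier outputs.

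The procedure knows $o$ only modulo $4\lambda$. It therefore runs the two scans from \emph{every} $o'\in\{0,\dots,n\}$ in this residue class, each for $2\lambda$ layers or until the input ends. All scans use the same $T$ copies, with separate registers. They act on disjoint systems, so no scan changes the distribution of the outcomes of another. The scans from $o$ cover the piece, because $t-s<2\lambda$. We output all moves found, and the identity on unvisited layers.
\end{proof}

\subsection{Phase 2: Assembling the pieces and removing the hints}\label{sec:phase2}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a$ be a tuple of $R$ hints. Its length is $H=\poly(k/\eps)\log\log n$ bits. Define a procedure $\mathcal A_a$ as follows.

First, run Lemma~\ref{lem:piece} with each hint on fresh copies, obtaining sequences $\sigma^{(i)}\in S_{p_i}^n$ for $i\in[R]$.

Second, form the list $\mathcal L\subseteq\Pk_k$ of all programs that arise from the following choices:
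\begin{itemize}
\item fewer than $R$ breaks, and a permutation of $[k]$ for each break;
\item for the $i$-th resulting interval, a partition of $[k]$ into $p_i$ numbered blocks, and a fixed permutation inserted at its start;
\item a labeling of the states.
\end{itemize}
At a layer $j$ of the $i$-th interval, the program maps each block increasingly onto its image under $\sigma^{(i)}_j$. If the block sizes do not allow this, it uses the identity. We have $\log|\mathcal L|=O(R(\log n+k\log k))$.

Third, use Fact~\ref{fact:shadow} on fresh copies to estimate $F$ within $\eps/8$ on all of $\mathcal L$. Output the program $h$ with the largest estimate, together with that estimate $\widehat F$.

We can take the number of copies to be the same $T'=\poly(k/\eps)\log n$ for every $a$. Whatever $a$ is, $|\widehat F-F(h)|\le\eps/8$ with probability at least $0.99$. Now let $a$ consist of the correct hints for the pieces, in order and padded arbitrarily. With probability at least $0.99$, all pieces are learned. In that case $\mathcal L$ contains a program from Lemma~\ref{lem:glue}, which satisfies~\eqref{eq:good}. So for this $a$, we have $\widehat F\ge\OPT-\eps/4$ with probability at least $0.98$.

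It remains to find a good tuple. The event that $\mathcal A_a$ reports $\widehat F\ge\beta$ is described by a known operator $0\preceq E_{a,\beta}\preceq I$ on $T'$ copies. For $\beta=1,1-\eps/4,1-2\eps/4,\dots$, down to $-\eps/2$, apply Fact~\ref{fact:search} to the state $\rho^{\otimes T'}$ and the at most $2^H$ operators $E_{a,\beta}$, with $\delta=\eps/1000$. Stop as soon as some $a$ is returned. With probability at least $0.99$, no search errs. We then stop at some $\beta\ge\OPT-\eps/2$, with a tuple $a$ for which $\Pr[\widehat F\ge\beta]>1/2$.

Run $\mathcal A_a$ five more times, and return a program whose estimate is at least $\beta$. Except with probability $2^{-5}+0.05$, such a program appears and has $F(h)\ge\beta-\eps/8\ge\OPT-\eps$. The total number of copies is $T'\cdot H^2\cdot\poly(1/\eps)=\poly(k/\eps)\cdot\Lambda$.
\end{proof}

\subsection{From states to Boolean functions}\label{sec:cor}

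\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Let $g:\zo^n\to[-1,1]$ be a known function. Given an example, attach a flag qubit whose amplitude on $\ket0$ is $(y-g(x))/2$, controlled on $\ket{x,y}$. Project the flag onto $\ket0$, and the label onto the uniform superposition of its two values. Success leaves the unnormalized vector $8^{-1/2}2^{-n/2}\sum_x(c(x)-g(x))\ket x$. On failure, output the maximally mixed state. The resulting state has
\[
F(f)=\tfrac18\langle c-g,f\rangle^2+\text{a constant independent of }f .
\]
Theorem~\ref{thm:main} therefore finds a program that nearly maximizes $|\langle c-g,f\rangle|$. The class $\Pk_k$ is closed under negation. Classical examples let us choose the sign and pick the best of several runs. So with $\poly(k/\eta)\log(1/\delta)\cdot\Lambda$ examples and failure probability $\delta$, we can find $f\in\Pk_k$ whose correlation $\langle c-g,f\rangle$ is within $\eta$ of the maximum, and estimate this correlation within $\eta$. Taking $g=0$ and $\eta=\eps$ proves the first part.

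For the second part we use a standard boosting argument~\cite{TTV}; see~\cite{ADGO} for boosting with quantum examples. The function $c-g$ is zero or has the sign of $c$ at every point. Hence
\[
\Pr[\sign(g)\ne c]\le\Exp|c-g|\le\langle c-g,P\rangle\le W\max_{f\in\Pk_k}\langle c-g,f\rangle .
\]
Let $\eta=\eps/(4W)$, start with $g=0$, and repeatedly find $f$ as above. If its estimated correlation is at most $2\eta$, then the maximum is at most $4\eta$, and we output $\sign(g)$. Otherwise $\langle c-g,f\rangle\ge\eta$, and we replace $g$ by $g+\eta f$, clipped to $[-1,1]$. This lowers $\Exp(c-g)^2$ by at least $\eta^2$, so there are at most $1/\eta^2$ updates. Taking $\delta=\eta^2/10$ completes the proof.
\end{proof}

\section{Future work}

We end with three questions that our proofs do not settle.
\begin{itemize}
\item Can $\Pk_k^*$, where the order is unknown, be learned agnostically from $\poly(k/\eps)\log n$ uniform quantum examples?
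\item Can $\Pk_k$ be learned to error $\eps$ from $\poly(k/\eps,\log n)$ uniform quantum examples in time $\poly(n,k,1/\eps)$?
\item For constant $k$, can $\Pk_k$ be learned exactly from a number of quantum \emph{membership queries} independent of $n$? The lower bound of Theorem~\ref{thm:lower} applies only to examples.
\end{itemize}

\end{document}
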